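\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Transfer regression with arbitrary losses\\ and breakdown point one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that a clean source sample that is too small for estimation makes nonconvex regression on the target data computationally easy. Let the target design be any fixed $n\times p$ matrix that meets a checkable incoherence condition, and let each row carry its own bounded Lipschitz loss. From $o(p)$ source observations, a polynomial-time algorithm finds a vector whose target risk exceeds that of the unknown source coefficient by an arbitrarily small constant. Under the gap exponential time hypothesis, neither the source nor the incoherence can be dropped. The same device recovers the target coefficient, up to the noise level and the domain shift, when only a fixed fraction $\alpha>0$ of the target rows escapes adversarial corruption. For every $\delta>0$ and every anti-concentrated sub-Gaussian design, $\delta p$ source and $O(p)$ target observations suffice. Earlier polynomial-time methods use $p^{\mathrm{poly}(1/\alpha)}$ target observations and stronger assumptions on the design.
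\end{abstract}

\section{Introduction}

Corrupted labels call for bounded losses, and bounded losses are not convex. Convex substitutes fail early. With a Gaussian design, least absolute deviations withstands adversarial corruption only up to a fraction $0.239$ of the labels \cite{KP}. Once the clean fraction $\alpha$ is below one half, the target data determine at best a short list of candidates. The polynomial-time algorithms of \cite{KKK,RY} find such a list from $p^{O(1/\alpha^4)}$ observations, provided the design has a sum-of-squares certificate of anti-concentration. When covariates may also be corrupted, statistical query algorithms need an exponent that grows with $1/\alpha$, even for Gaussian designs \cite{DKPPS}. This barrier can be avoided if the data arrive in batches that are wholly clean or wholly corrupted \cite{DJKS}.

Transfer learning offers a different resource. Pan \cite{Pan} combines the extended Lasso \cite{NT} with the transfer Lasso \cite{LCL} to fit a corrupted target with the help of clean sources. The simulations there, with randomly drawn corruptions, suggest a breakdown point above one half, whereas the theory requires the corrupted fraction to vanish. This leaves open what a clean source can achieve against an adversary when it is too small to solve the problem alone. The semi-verified model of \cite{CSV} gives one answer: a few clean observations select the right member of a list. The cost of computing the list remains.

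We prove that a small source removes this cost, and that the effect is not tied to a particular loss or to a random design.
\begin{itemize}
\item For every incoherent design and all bounded Lipschitz losses, $o(p)$ source observations suffice to match the target risk of the source coefficient in polynomial time (Theorem~\ref{t:loss}). No model is assumed for the target data.
\item With any fixed positive fraction of clean target rows, $o(p)$ source observations suffice to recover the target coefficient in polynomial time (Theorem~\ref{t:robust}). The other rows are arbitrary in both labels and covariates. The sample sizes do not depend on the signal-to-noise ratio.
\item For light-tailed designs, $o(p)$ improves to $p^{1-c}$ (Theorem~\ref{t:light}). This covers sub-Gaussian covariates with unknown covariance (Corollary~\ref{c:random}).
\item Under the gap exponential time hypothesis, Theorem~\ref{t:loss} fails without incoherence, and it fails without a source (Theorem~\ref{t:hard}).
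\end{itemize}

Weak side information is known to help in particular problems. The closest results concern tensor PCA \cite{MR} and multi-index models \cite{Tr}, whose analyses rest on Gaussian models, and constraint satisfaction with noisy advice \cite{CA,GMM}. Several of our tools are borrowed. We use corrected scores \cite{St,Na}, the Poisson product estimator of an exponential (see \cite{BPRF}), the Gaussian interpolation of Slepian and Stein, and the nonconvex Frank--Wolfe method \cite{LJ}. The reweighting of rows is in the spirit of \cite{CSV}. The search for a Gaussian law in place of a point was suggested by the measure decompositions of \cite{El}.

Section~2 presents the algorithms and main theorems. Section~3 treats light tails and random designs, and Section~4 examines what is possible without a source. The proofs are in the Appendix.

\section{Methodology and main results}

\subsection{Notations}

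We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $\ip AB=\tr(AB)$, and $A=A_+-A_-$ is the decomposition into positive and negative parts. The entrywise product and power are $A\circ B$ and $A^{\circ k}$. Schur's inequality states that $\|A\circ B\|\le\max_iA_{ii}\,\|B\|$ for $A,B\succeq0$.

The target data $(x_i,y_i)_{i\le n}$, $n\ge3$, are fixed, and $X$ is the matrix with rows $x_i^\top$. If they are random, we condition on them. The source consists of $m\le p$ independent copies of a pair $(\tilde x,\tilde y)$, \emph{independent of the target data}. Constants $C,c$ may change from line to line.

Running times count real arithmetic operations. Eigendecompositions, one-dimensional integrals and convex programs are computed to the required accuracy in the usual way. The exponent in ``polynomial time'' is always an absolute constant.

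\subsection{Corrected scores from a small source}

\begin{definition}[Regular design]
The matrix $X$ is $\mu$-regular if
\[
\max_i\|x_i\|^2\le p,\qquad \|XX^\top\|\le n,\qquad \|(XX^\top)^{\circ3}\|\le\mu np^2 .
\]
\end{definition}

The first two conditions fix the scale, and they imply the third with $\mu=1$. Incoherence means that $\mu$ is small, which can be checked from $X$. For independent sub-Gaussian rows, divided by a constant, $\mu$ is small once $p$ and $n/p$ are large (see the proof of Corollary~\ref{c:random}).

Suppose that each source observation yields a copy of a random vector $W$ with unknown mean $d$. Put $z_i=x_i^\top d$. Given functions $f_i$, we would like to evaluate
\begin{equation}\label{e:gH}
g=\frac1n\sum_if_i(z_i)x_i,\qquad H=\frac1n\sum_if_i'(z_i)x_ix_i^\top .
\end{equation}
Plugging in the sample mean of $W$ fails, since it estimates each $z_i$ with an error of order $\sqrt{p/m}$.

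A \emph{batch of intensity} $\lambda$ consists of $N\sim\mathrm{Poisson}(\lambda)$ fresh copies $W_1,\dots,W_N$. Let $e_k$ be the $k$th elementary symmetric polynomial, and define
\[
u=\frac1\lambda\sum_{j\le N}W_j,\qquad
\widehat f(x)=\sum_{k=0}^Nf^{(k)}(0)\,e_k\Big(\frac{x^\top W_1}\lambda,\dots,\frac{x^\top W_N}\lambda\Big).
\]
Let $\hat g$ and $\hat H$ be given by \eqref{e:gH} with $\widehat{f_i}(x_i)$ and $\widehat{f_i'}(x_i)$ in place of $f_i(z_i)$ and $f_i'(z_i)$. Call $f$ \emph{$(A,\Omega)$-smooth} if $\sup_\R|f^{(k)}|\le A\Omega^k$ for all $k\ge0$.

\begin{lemma}\label{l:score}
Let $X$ be $\mu$-regular, let $\E WW^\top\preceq K_0I$, and let every $f_i$ be $(A,\Omega)$-smooth. Put $\mu'=\mu\exp(K_0\Omega^2p/\lambda)$. Then
\[
\E\|\hat g-g-H(u-d)\|^2\le A^2\mu',\qquad \E\|\hat H-H\|_F^2\le A^2\Omega^2\mu'p .
\]
Moreover, $\E\|P(u-d)\|^2\le K_0\|P\|_F^2/\lambda$ for every fixed matrix $P$.
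\end{lemma}

Thus the only large error in $\hat g$ is the linear term $H(u-d)$. Any matrix close to $H$ in Frobenius norm cancels it. Both algorithms use this freedom to choose a matrix with a convenient spectrum.

\subsection{Transfer with arbitrary losses}

Consider the target risk $L(\beta)=n^{-1}\sum_i\ell_i(x_i^\top\beta)$, where the labels are absorbed into the losses. Fix $K\ge1$.
\begin{itemize}
\item[(C1)] \textbf{Losses.} Each $\ell_i:\R\to[0,1]$ is $K$-Lipschitz and can be evaluated.
\item[(C2)] \textbf{Source.} $\E(\tilde y\,\tilde x^\top v)^2\le K$ for all unit vectors $v$. We put $\theta=\E\tilde y\tilde x$.
\end{itemize}
After scaling, (C1) covers Tukey's biweight, truncated squares and the ramp loss for classification. If $\E\tilde x\tilde x^\top=I$, then $\theta$ is the regression coefficient of the source.

\begin{theorem}\label{t:loss}
For every $K\ge1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Assume (C1) and (C2), let $X$ be $\mu$-regular, and suppose that
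\begin{equation}\label{e:c1}
m\ge C,\qquad \mu\le\exp\{-C(p/m)^4\}.
\end{equation}
Then a polynomial-time algorithm returns $\hat\beta$ such that, with probability at least $1-\eta$,
\[
L(\hat\beta)\le L(\theta)+\eta .
\]
\end{theorem}

In particular, $m=o(p)$ suffices whenever $\mu\to0$ and $p\to\infty$. Source selection is immediate. Given several sources, run the algorithm on each and keep the output with the smallest $L$. The result competes with the best source, whatever the others contain.

The algorithm cannot always estimate $\theta$, because the target may carry no information about it. It maintains a Gaussian law $N(a,Q)$ instead. In each round, either this law already has risk close to or below $L(\theta)$, or the centre $a$ moves closer to $\theta$ by an amount that does not depend on $m/p$.

We first replace $\ell_i$ by a $(1,\Omega)$-smooth approximation $\bar\ell_i$. At centre $a$ we take $W=\tilde y\tilde x-a$, so that $d=\theta-a$. With $G\sim N(0,1)$, define
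\begin{equation}\label{e:stein}
f_{i,q}(t)=\int_0^1\E\,\bar\ell_i'\Big(x_i^\top a+\rho t+\sqrt{(1-\rho^2)q}\,G\Big)\,d\rho .
\end{equation}
For $Q$ in $\mathcal Q=\{Q:0\preceq Q\preceq(M/p)I\}$, let $q_i=x_i^\top Qx_i\in[0,M]$. Define $g(Q)$ and $H(Q)$ by \eqref{e:gH} with $f_i=f_{i,q_i}$. The parameters $\Omega,M,J,T,\gamma,s,\lambda_1,\lambda_2$ are set in the proof.

\medskip\noindent\textbf{Algorithm 1.} Set $a=0$ and repeat the following round $J$ times.
\begin{enumerate}
\item Set $Q=0$ and repeat at most $T$ times. Compute $\hat H=\hat H(Q)$ from a batch of intensity $\lambda_1$. Let $S$ be $M/p$ times the projector onto the negative eigenspace of $\hat H$. If $\ip{\hat H}{Q-S}\le2\eta$, go to step 2. Otherwise replace $Q$ by $Q+\gamma(S-Q)$.
\item Store $\lceil11/\eta^2\rceil$ independent draws from $N(a,Q)$.
\item Clip the eigenvalues of the last $\hat H$ to $[0,2\Omega^2]$ to obtain $\tilde H$. Compute $u$ and $\hat g(Q)$ from a batch of intensity $\lambda_2$. Replace $a$ by $a-s\{\hat g(Q)-\tilde Hu\}$.
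\end{enumerate}
Return the stored vector with the smallest value of $L$.

\subsection{Robust transfer regression}

We now recover a target coefficient $\beta^*$. Fix $\kappa\in(0,1]$. The algorithm is given $R\ge\|\beta^*\|$ and a number $\nu>0$ for which the following conditions hold.
\begin{itemize}
\item[(C3)] \textbf{Clean rows.} There is an unknown set $I_0\subset[n]$ such that $X$ becomes $\mu$-regular when the rows outside $I_0$ are set to zero, and
\[
\frac1n\sum_{i\in I_0}|x_i^\top v|\ge\kappa\|v\|\quad\text{for all }v,\qquad
\frac1n\sum_{i\in I_0}|y_i-x_i^\top\beta^*|\le\nu .
\]
\item[(C4)] \textbf{Source.} $\|\E\tilde x\tilde x^\top-I\|\le c_0$, $\E(\tilde x^\top v)^4\le K$ for unit $v$, and $\E(\tilde y-\tilde x^\top\beta^*)^4\le\nu^4$.
\end{itemize}
Nothing is assumed about the rows outside $I_0$. The lower bound in (C3) says that the clean rows determine $\beta^*$, and it need not have any certificate. If the noise has size $\sigma$ and the source coefficient is within distance $h$ of $\beta^*$, then $\nu$ can be taken of order $\sigma+h$.

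\begin{theorem}\label{t:robust}
There are $c_0,C_0>0$ depending on $(K,\kappa)$, and $C$ depending also on $\eta\in(0,1)$, with the following property. Assume (C3), (C4) and
\begin{equation}\label{e:c2}
m\ge C,\qquad \mu\le\exp(-Cp/m).
\end{equation}
Then an algorithm with running time polynomial in $n$, $p$ and $\log(2+R/\nu)$ returns $\hat\beta$ such that $\|\hat\beta-\beta^*\|\le C_0\nu$ with probability at least $1-\eta$.
\end{theorem}

Without noise or shift, the same samples therefore give any prescribed accuracy. This is possible because the algorithm consults the source only a bounded number of times. It uses the bounded increasing score
\[
F(t)=\int_0^t\Big(\frac{\sin(w/2)}{w/2}\Big)^2dw .
\]

\noindent\textbf{Algorithm 2.} Apply Lemma~\ref{l:filter} of the Appendix, which makes the whole design regular at the cost of a smaller $\kappa$. Set $\beta=0$ and $r=R$. While $r\ge C_0\nu$, do the following.
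\begin{enumerate}
\item Let $S=\{i:|y_i-x_i^\top\beta|\le8r/\kappa^2\}$, and let $b$ minimize $n^{-1}\sum_{i\in S}|y_i-x_i^\top b|$. If the minimum is at most $\kappa r/8$, set $\beta=b$ and go to step 3.
\item Put $W=(\tilde y-\tilde x^\top\beta)\tilde x/r$, $Y_i=(y_i-x_i^\top\beta)/r$ and $f_i(t)=F(\Omega(t-Y_i))$, where $\Omega=128/\kappa^2$. Compute $\hat H$ from one batch, and raise its eigenvalues below $15$ to $15$ to obtain $\tilde H$. Compute $u,\hat g$ from a second batch. Replace $\beta$ by $\beta+r(u-\tilde H^{-1}\hat g)$.
\item Halve $r$.
\end{enumerate}
Return $\beta$.

\medskip
When half of the labels may be corrupted, two features of the theorem are unavoidable. First, the error must include the shift. If the source coefficient is $0$ and $\beta^*=\pm hv$ for a unit vector $v$, the adversary can make a random half of the labels follow $-\beta^*$, which hides the sign. Second, for $m<p$ the adversary must not see the source sample. Otherwise, under a diffuse Gaussian prior, it could use in the same way a second coefficient drawn from the posterior given the source. The two coefficients would be exchangeable and arbitrarily far apart.

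\section{Light tails and random designs}

\begin{definition}[Light tails]
A $\mu$-regular matrix $X$ has light tails if, for all unit vectors $v,w$ and all $t\ge0$,
\[
\frac1n\sum_{i:\,|x_i^\top w|>t}\{1+(x_i^\top v)^2\}\le Ke^{-t^2/K}+\mu .
\]
\end{definition}

\begin{theorem}\label{t:light}
If the whole matrix $X$ is $\mu$-regular and has light tails, then Theorems~\ref{t:loss} and~\ref{t:robust} hold with \eqref{e:c1} and \eqref{e:c2} replaced by
\begin{equation}\label{e:c3}
m\ge C\log n,\qquad \mu\le\Big(\frac m{2p\log n}\Big)^C .
\end{equation}
\end{theorem}

We specialize to a random design like that of \cite{Pan}, without sparsity. Target and source covariates are independent draws from one centred law with an unknown invertible covariance $\Sigma$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$, and assume that
\[
\E\exp\{(x^\top v)^2/K^2\}\le2,\qquad P(|x^\top v|\le1/K)\le\alpha/2\qquad\text{whenever }\|v\|_\Sigma=1 .
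\]
Both samples follow linear models with i.i.d.\ errors whose fourth moment is at most $\sigma^4$. The two coefficients are within distance $h$ in $\|\cdot\|_\Sigma$. Bounds $\sigma+h>0$ and $R\ge\|\beta^*\|_\Sigma$ are given. An adversary sees the target sample and both coefficients, and changes all but $\alpha n$ of the target labels.

\begin{corollary}\label{c:random}
Fix $K$ and $\alpha,\eta\in(0,1)$. In each of the following cases, for large $p$ and $n\le p^2$, a polynomial-time estimator satisfies $\|\hat\beta-\beta^*\|_\Sigma\le C(K,\alpha)(\sigma+h)$ with probability at least $1-\eta$.
\begin{itemize}
\item[(a)] $m\ge\delta p$ and $n\ge Cp$, for any fixed $\delta>0$ and some $C=C(K,\alpha,\eta,\delta)$.
\item[(b)] $n\ge p^{1+\delta}$ and $m\ge p^{1-c}$, for any fixed $\delta>0$ and some $c=c(K,\alpha,\eta,\delta)>0$.
\end{itemize}
If $\Sigma$ is known, (a) also holds when the adversary replaces covariates as well as labels.
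\end{corollary}

The last statement includes the model in which \cite{DKPPS} prove their lower bound. An arbitrarily small multiple of $p$ clean observations brings the target sample size there down to $O(p)$.

\section{Computation without a source}

A small source can be guessed, as in exhaustive sampling \cite{AKK}. This gives a subexponential algorithm that uses the target alone.

\begin{corollary}\label{c:sub}
Fix $K,\eta$, assume (C1), and let $X$ be $\mu$-regular with $\mu\to0$ as $p\to\infty$. With no source, a randomized algorithm finds $\hat\beta$ with $L(\hat\beta)\le\min_{\|\theta\|\le1}L(\theta)+\eta$, with probability at least $0.9$, in time $2^{o(p)}\mathrm{poly}(n)$.
\end{corollary}

The same argument yields a lower bound. We use the gap exponential time hypothesis (Gap-ETH) \cite{Di,MaR} in its standard randomized, bounded-occurrence form. It asserts the following for some $c_1,\gamma_1>0$ and $D_1\ge3$. Consider 3-CNF formulas in $N$ variables, each occurring at most $D_1$ times. No randomized algorithm running in time $2^{c_1N}$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_1$ of the clauses.

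\begin{theorem}\label{t:hard}
Under Gap-ETH there are $c,\eta_0>0$ with the following property. Let $\mu\in(0,1]$ be fixed, or let $\mu=p^{-\delta}$ for a fixed $\delta\in(0,1]$. No polynomial-time algorithm using $m\le c\sqrt\mu\,p$ source observations achieves $L(\hat\beta)\le L(\theta)+\eta_0$ with probability $1/2$ on all $\mu$-regular instances of (C1) and (C2) with $K=4$.
\end{theorem}

So $o(p)$ source observations are enough when $\mu\to0$, and are not enough for any fixed $\mu>0$.

\section{Discussion}

Transfer learning is usually valued for reducing variance. Here the source is too small for that purpose, and it serves to make the target problem computable.

The results have limits. The constants are very large, and we make no claim about practical performance. For well-conditioned designs, regularity requires $n\gtrsim p$, so the sparse regime $n\ll p$ of \cite{Pan} is not covered. Finally, for general designs the necessary source size lies between the orders $p\sqrt\mu$ and $p/\log^{1/4}(1/\mu)$, and we do not know its true order.

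\section*{Appendix: Proof of Main Results}

In each algorithm the batch intensities add up to at most $m/2$. By Chebyshev's inequality the batches need more than $3m/4$ observations with probability at most $8/m$. We count this event as a failure and otherwise argue as if the source were unlimited. We use repeatedly that, for regular $X$,
\begin{equation}\label{e:basic}
\Big\|\frac1n\sum_ic_ix_i\Big\|\le\max_i|c_i|,\quad
\Big\|\frac1n\sum_ic_ix_ix_i^\top\Big\|\le\max_i|c_i|,\quad
\frac1n\sum_{i\in U}|x_i^\top v|\le\sqrt{\frac{|U|}n}\,\|v\|.
\end{equation}

\subsection*{Proof of Lemma \ref{l:score}}

Let $\Lambda=\E WW^\top$. A Poisson batch satisfies $\E\prod_j\psi(W_j)=\exp\{\lambda(\E\psi(W)-1)\}$ for integrable $\psi$. For $x,\bar x\in\R^p$, with $z=x^\top d$ and $\bar z=\bar x^\top d$, this gives
\[
\E\prod_j\Big(1+\frac{s\,x^\top W_j}\lambda\Big)\Big(1+\frac{\bar s\,\bar x^\top W_j}\lambda\Big)
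=\sum_{k\ge0}\frac{(x^\top\Lambda\bar x)^k}{k!\,\lambda^k}\,s^ke^{sz}\,\bar s^ke^{\bar s\bar z}.
\]
Both sides are power series in $(s,\bar s)$ that converge absolutely everywhere. On the left this remains true with absolute values inside the expectation, because $W$ has second moments.

Let $\phi,\bar\phi$ be entire functions whose derivatives at $0$ grow at most geometrically. We may then replace each power $s^l$ by $\phi^{(l)}(0)$ and each $\bar s^l$ by $\bar\phi^{(l)}(0)$. This turns $s^ke^{sz}$ into $\phi^{(k)}(z)$, so
\begin{equation}\label{e:cov}
\E\,\widehat\phi(x)\,\widehat{\bar\phi}(\bar x)=\sum_{k\ge0}\frac{(x^\top\Lambda\bar x)^k}{k!\,\lambda^k}\,\phi^{(k)}(z)\,\bar\phi^{(k)}(\bar z).
\end{equation}
Next, let $k+l\ge3$ and $c\in\R^n$. Since $\Lambda^{\otimes k}\otimes I^{\otimes l}\preceq K_0^kI$, Schur's inequality and regularity give
\begin{equation}\label{e:gram}
\frac1{n^2}\sum_{i,j}c_ic_j(x_i^\top\Lambda x_j)^k(x_i^\top x_j)^l
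\le\frac{K_0^k}{n^2}\,c^\top(XX^\top)^{\circ(k+l)}c\le K_0^k\,\mu\,p^{k+l-1}\max_ic_i^2 .
\end{equation}

Take $\phi_i(t)=f_i(t)-f_i(z_i)-f_i'(z_i)(t-z_i)$. The identity function has estimator $x^\top u$, so $\hat g-g-H(u-d)=n^{-1}\sum_i\widehat{\phi_i}(x_i)x_i$. The terms $k=0,1$ of \eqref{e:cov} vanish for these functions. By \eqref{e:gram} with $l=1$, the mean squared norm is at most
\[
A^2\mu\sum_{k\ge2}\frac{(K_0\Omega^2p/\lambda)^k}{k!}\le A^2\mu' .
\]
For $\hat H$, take $\phi_i=f_i'-f_i'(z_i)$. Now the term $k=0$ vanishes, and \eqref{e:gram} with $l=2$ gives the second bound. The last claim holds because $u$ has mean $d$ and covariance $\Lambda/\lambda$. \qed

\subsection*{Proof of Theorem \ref{t:loss}}

We prove the statement with $10\eta$ in place of $\eta$. Constants depend only on $K$ and $\eta$. Let $\Omega\ge1$ be a large absolute multiple of $K/\eta$, and put
\begin{gather*}
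B_0=2\Omega+2\Omega^2\sqrt K+1,\qquad s=\eta/B_0^2,\qquad J=\lfloor KB_0^2/\eta^2\rfloor+1,\qquad M=C_1p/m,\\
\gamma=\frac\eta{2\Omega^4M^2},\qquad T=\Big\lfloor\frac{8\Omega^6M^3}{\eta^2}\Big\rfloor+1,\qquad \lambda_1=\frac m{4JT},\qquad\lambda_2=\frac m{4J}.
\end{gather*}
The constant $C_1\ge1$ is chosen in Step 4. Note that $J$ does not depend on it.

\emph{Step 1: smoothing.} Let $R_0=2\sqrt K+\sqrt{M/\eta}$. Restrict $\ell_i$ to $[-R_0\sqrt p,R_0\sqrt p]$, interpolate it linearly on a grid of mesh $1/\Omega$, and extend it periodically by reflection. Convolve the result with the Jackson kernel having frequencies in $[-\Omega,\Omega]$. This gives a trigonometric polynomial $\bar\ell_i$ with $O(p)$ terms and values in $[0,1]$.

By Jackson's theorem, $|\bar\ell_i-\ell_i|$ is at most an absolute multiple of $K/\Omega$ on the interval, whatever the period, and hence at most $\eta$. By Bernstein's inequality, $\bar\ell_i$ is $(1,\Omega)$-smooth. The corresponding risk $\bar L$ satisfies $|\bar L(\beta)-L(\beta)|\le\eta$ for $\|\beta\|\le R_0$.

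\emph{Step 2: interpolation.} Consider a round in which $\|d\|^2\le K$. By (C2) this holds in the first round, and it implies $\E WW^\top\preceq2KI$. The function $f_{i,q}$ is $(\Omega,\Omega)$-smooth. By the heat equation, $\partial_qf_{i,q}$ is $(\Omega^3,\Omega)$-smooth. Gaussian integration by parts gives
\[
\frac d{d\rho}\E\,\bar\ell_i\Big(x_i^\top a+\rho z+\sqrt{(1-\rho^2)q}\,G\Big)=z\,\E\bar\ell_i'(\cdots)-\rho q\,\E\bar\ell_i''(\cdots).
\]
Integrating over $[0,1]$, we obtain
\[
\E\bar\ell_i(x_i^\top a+\sqrt q\,G)-\bar\ell_i(x_i^\top a+z)=qf_{i,q}'(z)-zf_{i,q}(z).
\]
Let $\Gamma(Q)=\E_{\beta\sim N(a,Q)}\bar L(\beta)-\bar L(\theta)$. Averaging the identity at $(q,z)=(q_i,z_i)$ shows that $\Gamma(Q)=\ip{H(Q)}Q-g(Q)^\top d$.

Apart from Lemma~\ref{l:score}, we shall use only the following weaker facts, valid for all $Q\in\mathcal Q$:
\begin{gather}
\|g(Q)\|\le2\Omega,\qquad\|H(Q)\|\le2\Omega^2,\qquad\frac1n\sum_i\sup_q|\partial_qf_{i,q}'(z_i)|\le2\Omega^4,\label{e:P1}\\
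\big|\Gamma(Q)-\ip{H(Q)}Q+g(Q)^\top d\big|\le\eta .\label{e:P2}
\end{gather}

\emph{Step 3: the inner loop.} The matrix $H(Q)$ is the gradient of
\[
\Psi(Q)=\frac1n\sum_i\int_0^{q_i}f_{i,q}'(z_i)\,dq .
\]
We have $\Psi(0)=0$ and $\tr Q\le M$, so \eqref{e:P1} gives $\Psi\ge-2\Omega^2M$ on $\mathcal Q$. For $Q,S\in\mathcal Q$ it also gives
\[
\Psi(Q+\gamma(S-Q))\le\Psi(Q)-\gamma\ip{H(Q)}{Q-S}+\Omega^4M^2\gamma^2 .
\]
Suppose that every estimate in the loop satisfies
\begin{equation}\label{e:ev1}
\|\hat H-H(Q)\|_F\le\eta\sqrt p/M .
\end{equation}
Since $\mathcal Q$ has Frobenius diameter $M/\sqrt p$, we then have $|\ip{\hat H-H(Q)}{Q-S'}|\le\eta$ for every $S'\in\mathcal Q$. Each update therefore has $\ip{H(Q)}{Q-S}>\eta$ and lowers $\Psi$ by at least $\eta^2/(4\Omega^4M^2)$. By the choice of $T$, the loop ends through its test.

Write $H=H(Q)$ and $g=g(Q)$ for the final $Q$. The matrix $S$ minimizes $\ip{\hat H}\cdot$ over $\mathcal Q$, so $\ip H{Q-S'}\le3\eta$ for all $S'\in\mathcal Q$. Maximizing over $S'$ gives
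\begin{equation}\label{e:vi}
\ip HQ+\frac Mp\tr H_-\le3\eta .
\end{equation}
This has two consequences. First, by \eqref{e:P2},
\begin{equation}\label{e:gd}
g^\top d\le4\eta-\Gamma(Q).
\end{equation}
Second, $\Gamma\ge-1$, so \eqref{e:P1} and \eqref{e:P2} give $\ip HQ\ge-2-2\Omega\sqrt K$. Then \eqref{e:vi} yields $\|H_-\|_F^2\le2\Omega^2\tr H_-\le Cp/M$. Clipping is the Frobenius projection onto a convex set, and it maps $H$ to $H_+$. Therefore
\begin{equation}\label{e:clip}
\|\tilde H-H\|_F\le\|\hat H-H\|_F+\|H_-\|_F\le C\sqrt{p/M},
\end{equation}
where $C$ does not depend on $C_1$.

\emph{Step 4: progress.} The update direction is
\[
b=\hat g-\tilde Hu=g-\tilde Hd+\xi,\qquad \xi=\{\hat g-g-H(u-d)\}+(H-\tilde H)(u-d).
\]
Suppose that
\begin{equation}\label{e:ev2}
\|\xi\|\le\eta/\sqrt K .
\end{equation}
Then $\|b\|\le B_0$. If $\Gamma(Q)>6\eta$, then $\tilde H\succeq0$ and \eqref{e:gd} give $b^\top d\le-\eta$. The new error $d+sb$ thus satisfies
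\[
\|d+sb\|^2\le\|d\|^2-\eta^2/B_0^2 .
\]
This cannot happen in all $J$ rounds. So, as long as \eqref{e:ev1} and \eqref{e:ev2} hold, some round has $\Gamma(Q)\le6\eta$, and $\|d\|^2\le K$ up to and including the first such round. Later rounds only add candidates.

It remains to bound the probability that \eqref{e:ev1} or \eqref{e:ev2} fails by then. Apply Lemma~\ref{l:score} to each batch, conditionally on the past. By \eqref{e:clip}, the second term of $\xi$ has mean square at most $Cp/(M\lambda_2)=4CJ/C_1$. Choose $C_1$ so that this term exceeds $\eta/(2\sqrt K)$ in norm with probability at most $\eta/J$.

By Markov's inequality, the remaining failures have total probability at most $CJTM^2\mu\exp(2K\Omega^2p/\lambda_1)$. Since $p/\lambda_1\le C(p/m)^4$, this is at most $\eta$ under \eqref{e:c1}.

\emph{Step 5: rounding.} In the first round with $\Gamma(Q)\le6\eta$ we have $\|a\|\le2\sqrt K$. A draw $\beta\sim N(a,Q)$ therefore has $P(\|\beta\|>R_0)\le\eta$, and
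\[
\E L(\beta)\le\E\bar L(\beta)+2\eta\le L(\theta)+9\eta .
\]
By Markov's inequality, $L(\beta)\le L(\theta)+10\eta$ with probability at least $\eta/11$. All the stored draws of this round fail with probability at most $e^{-1/\eta}\le\eta$. The total failure probability is at most $3\eta+8/m\le10\eta$. Since $T=O(p^3)$, the running time is polynomial. \qed

\subsection*{Proof of Theorem \ref{t:robust}}

Regularity is monotone in $\mu$, so we may take $\mu$ equal to the bound in \eqref{e:c2}, which is known.

\begin{lemma}\label{l:filter}
Under (C3), one can in polynomial time set some pairs $(x_i,y_i)$ to zero and divide the others by a constant, so that the whole design is $\mu$-regular and (C3) holds with $\kappa^3/128$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Let $\tau=\kappa^2/16$. Let $\mathcal W$ be the set of $w\in[0,1]^n$ that vanish on rows with $\|x_i\|^2>p$ and satisfy
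\[
\sum_iw_ix_ix_i^\top\preceq nI,\qquad\sum_iw_ix_i^{\otimes3}(x_i^{\otimes3})^\top\preceq\mu np^2I .
\]
This set contains the indicator of every subset of $I_0$. Start with $U=\emptyset$. By semidefinite programming, find $w\in\mathcal W$ supported outside $U$ whose sum is at least half the largest possible. If the sum is below $\tau n/2$, stop. Otherwise add $\{i:w_i\ge\tau/4\}$ to $U$ and repeat.

Each addition has at least $\tau n/4$ elements, so there are at most $4/\tau$ additions. Hence the indicator of $U$ satisfies both matrix inequalities up to the factor $16/\tau^2$. At the end $|I_0\setminus U|\le\tau n$, so \eqref{e:basic}, applied to the clean rows, gives
\[
\frac1n\sum_{i\in I_0\cap U}|x_i^\top v|\ge(\kappa-\sqrt\tau)\|v\|\ge\frac\kappa2\|v\| .
\]
Keep the rows in $U$ and divide them by $4/\tau$.
\end{proof}

From now on $X$ is $\mu$-regular, and $\kappa$ denotes the reduced value. By \eqref{e:basic} and the Cauchy--Schwarz inequality, any $U\subset I_0$ with $|I_0\setminus U|\le\kappa^2n/4$ satisfies
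\begin{equation}\label{e:spread}
\frac1n\sum_{i\in U}|x_i^\top v|\ge\frac\kappa2\|v\|,\qquad\frac1n\sum_{i\in U}x_ix_i^\top\succeq\frac{\kappa^2}4I .
\end{equation}
We show that the loop preserves $\|\beta-\beta^*\|\le r$, which proves the error bound. Assume this inequality and $r\ge C_0\nu$. Put $E_i=y_i-x_i^\top\beta^*$.

\emph{Step 1: an accepted fit halves the error.} We have $n^{-1}\sum_{I_0}|y_i-x_i^\top\beta|\le2r$, so $|I_0\setminus S|\le\kappa^2n/4$. If $b$ is accepted, \eqref{e:spread} for $U=I_0\cap S$ gives $(\kappa/2)\|b-\beta^*\|\le\kappa r/8+\nu$. Thus $\|b-\beta^*\|\le r/2$ when $C_0\ge8/\kappa$.

\emph{Step 2: boundedly many fits are rejected.} Choose $\tau\le\kappa^2/16$ such that $\tau+16\tau/\kappa^2+\sqrt{2\tau}\le\kappa/8$. Call $r$ \emph{quiet} if at most $\tau n$ indices have $\tau r<|E_i|\le r/\tau$. Each index lies in this range for at most $2\log_2(1/\tau)+1$ of the radii $R2^{-t}$. So at most $N_0=\lceil\{2\log_2(1/\tau)+1\}/\tau\rceil$ radii are not quiet.

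Let $r$ be quiet and let $V=\{i\in S:|E_i|>\tau r\}$. If $i\in S$ and $|E_i|>r/\tau$, then $|x_i^\top(\beta-\beta^*)|>r/(2\tau)$. This occurs for at most $4\tau^2n$ indices, so $|V|\le2\tau n$. By the definition of $S$ and \eqref{e:basic},
\[
\frac1n\sum_{i\in S}|E_i|\le\tau r+2\tau\cdot\frac{8r}{\kappa^2}+\sqrt{2\tau}\,r\le\frac{\kappa r}8 .
\]
The minimizer does at least as well as $\beta^*$ and is accepted. Thus step 2 of the algorithm is called at most $N_0$ times while the invariant holds. We give each batch intensity $\lambda=m/(4N_0)$, and stop the algorithm if it asks for a further call.

\emph{Step 3: the source halves the error.} Let $d_0=(\beta^*-\beta)/r$ and $d=\E W$. Condition (C4) and the Cauchy--Schwarz inequality give $\|d-d_0\|\le c_0+2\nu/r$ and $\E WW^\top\preceq4KI$. Since $z_i-Y_i=x_i^\top(d-d_0)-E_i/r$,
\[
\frac1n\sum_{i\in I_0}|z_i-Y_i|\le c_0+\frac3{C_0}\le\frac{\kappa^2}{4\Omega}
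\]
for small $c_0$ and large $C_0$. Hence all but $\kappa^2n/4$ indices of $I_0$ have $\Omega|z_i-Y_i|\le1$. These choices also give $\|d-d_0\|\le1/6$.

We have $|F|\le\pi$ and $F'(t)=\int_{-1}^1(1-|\omega|)\cos(\omega t)\,d\omega$, so $f_i$ is $(\pi,\Omega)$-smooth. Moreover, $F'\ge0$ everywhere and $F'\ge1/2$ on $[-1,1]$. The corrupted rows thus contribute a positive semidefinite matrix to $H$. By \eqref{e:basic} and \eqref{e:spread}, $\|g\|\le\pi$ and $H\succeq(\Omega\kappa^2/8)I=16I$. We shall use only
\begin{equation}\label{e:P3}
\|g\|\le4,\qquad H\succeq15I .
\end{equation}
The matrix $\tilde H$ is the Frobenius projection of $\hat H$ onto a convex set containing $H$, so $\|\tilde H-H\|_F\le\|\hat H-H\|_F$. With $\xi=\{\hat g-g-H(u-d)\}+(H-\tilde H)(u-d)$, we have
\[
u-\tilde H^{-1}\hat g=d-\tilde H^{-1}(g+\xi).
\]
If $\|\xi\|\le1$, this vector is within $5/15+1/6=1/2$ of $d_0$, as required.

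The two batches are independent, so Lemma~\ref{l:score} gives $\E\|\xi\|^2\le C(1+p/\lambda)\mu\exp(Cp/\lambda)$. Under \eqref{e:c2}, Markov's inequality and a union bound over the $N_0$ calls complete the proof. \qed

\subsection*{Proof of Theorem \ref{t:light}}

We modify each round of Algorithm 1 and each call of step 2 of Algorithm 2. Lemma~\ref{l:filter} is not needed. In both cases there are boundedly many such stages, and in the stages that the proofs analyse, $\|d\|\le2\sqrt K$ and $\E WW^\top\preceq4KI$.

\emph{Screening.} Divide the spare $m/4$ source observations among the stages. At the start of a stage, estimate each $z_i$ by the median of means of $x_i^\top W$ over $\lceil C\log n\rceil$ groups. Put $B=C_2\sqrt{p\log n/m}$ with $C_2$ large. Each $x_i^\top W$ has variance at most $4Kp$. So, except with an arbitrarily small constant probability, all the errors are at most $B/3$.

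Keep the rows whose estimate is at most $2B/3$ in absolute value. Kept rows have $|z_i|\le B$, and dropped rows have $|z_i|>B/3$. Replace $f_i$ by $f_i^\flat$, which is its Taylor polynomial of degree $D\ge2$ at $0$ on a kept row, and zero on a dropped row. Let $g^\flat,H^\flat$ be the corresponding quantities \eqref{e:gH}.

\emph{Variance.} Formula \eqref{e:cov} applies to polynomials, and its sum now ends at $k=D$. All derivatives of $f_i^\flat$ at $z_i$ are at most $CB^D$. The proof of Lemma~\ref{l:score} therefore gives its conclusions for $g^\flat,H^\flat$ with
\[
\mu'=C\mu B^{2D}(p/\lambda)^D .
\]
The quantities $B,M,T$ and $p/\lambda$ are bounded by fixed powers of $2p\log n/m$. For constant $D$, condition \eqref{e:c3} thus makes the failure probabilities involving $\mu'$ as small as before.

\emph{Bias.} Put $\epsilon_i=(1+\Omega|z_i|)^{D+1}/D!$ on kept rows and $\epsilon_i=1$ on dropped rows. For $(A,\Omega)$-smooth $f_i$, Taylor's theorem gives
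\begin{equation}\label{e:tay}
|f_i^\flat(z_i)-f_i(z_i)|\le A\epsilon_i,\qquad|(f_i^\flat)'(z_i)-f_i'(z_i)|\le A\Omega\epsilon_i .
\end{equation}
Integrate the light-tail bound over $[0,B]$ for the kept rows, and apply it at $B/3$ for the dropped rows. This yields
\[
\bar\epsilon:=\sup_{\|v\|=1}\frac1n\sum_i\epsilon_i\{1+(x_i^\top v)^2\}
\le\frac{C^DD^{D/2}}{D!}+\mu(1+\Omega B)^{D+1}+Ke^{-cB^2}+\mu ,
\]
where $C,c$ depend only on $K$ and $\Omega$. Choosing $D$, then $C_2$, and then the constant in \eqref{e:c3}, we make $\bar\epsilon$ smaller than any prescribed constant.

By \eqref{e:tay}, $\|g^\flat-g\|\le A\bar\epsilon$ and $\|H^\flat-H\|\le A\Omega\bar\epsilon$. So \eqref{e:P3} and the first two bounds of \eqref{e:P1} hold for $g^\flat,H^\flat$. The third follows from \eqref{e:tay} applied to $\partial_qf_{i,q}$, since truncation commutes with $\partial_q$.

For \eqref{e:P2} we must also bound $\ip{H^\flat-H}Q$ without losing a factor $M$. Four Gaussian integrations by parts give
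\[
|\E\bar\ell_i^{(D+2)}(t+\sqrt w\,G)|\le\Omega^{D-2}\min(\Omega^4,5/w^2).
\]
Differentiate \eqref{e:stein}, use $\rho^{D+1}\le\rho$, and substitute $w=(1-\rho^2)q$. We obtain
\[
q\sup_t|f_{i,q}^{(D+1)}(t)|\le\frac{\Omega^{D-2}}2\int_0^\infty\min(\Omega^4,5/w^2)\,dw\le3\Omega^D .
\]
A kept row therefore has $q_i|(f_{i,q_i}^\flat)'(z_i)-f_{i,q_i}'(z_i)|\le3\epsilon_i$. Consequently
\[
|\ip{H^\flat-H}Q|+|(g^\flat-g)^\top d|\le(3+\Omega\sqrt K)\bar\epsilon+M\Omega^2(Ke^{-cB^2}+\mu).
\]
Since $M=C_1p/m$ and $B^2\ge C_2^2p/m$, the right side is at most $\eta$ for the above choices, with $C_2$ chosen after $C_1$. The interpolation identity was exact for $g,H$, so \eqref{e:P2} holds for $g^\flat,H^\flat$.

The two earlier proofs used the functions $f_i$ only through Lemma~\ref{l:score}, \eqref{e:P1}, \eqref{e:P2} and \eqref{e:P3}. They now apply to $f_i^\flat$. \qed

\subsection*{Proof of Corollary \ref{c:random}}

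For the analysis take $\Sigma=I$, and let $X$ be the design before corruption. We use the following bound \cite[Theorem 4.6.1]{Ve}. For a matrix with $k$ independent isotropic sub-Gaussian rows, all singular values lie in $\sqrt k\pm C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.

Write $\hat\Sigma=X^\top X/n$, and let $X_U$ consist of the rows in $U$. By union bounds over subsets and over pairs of rows, with probability tending to one,
\begin{gather*}
\|\hat\Sigma-I\|\le C\sqrt{p/n},\qquad\max_{i\ne j}|x_i^\top x_j|\le C\sqrt{p\log p},\\
\|X_U\|^2\le C\{p+|U|\log(en/|U|)\}\quad\text{for all }U\subset[n].
\end{gather*}
In particular $\|x_i\|^2\le Cp$. Bounding $\|(XX^\top)^{\circ3}\|$ by its largest absolute row sum shows that $X/C$ is $\mu$-regular with $\mu=Cp/n+p^{-1/3}$.

For the tails, let $U=\{i:|x_i^\top w|>t\}$ and $\omega=|U|/n$. Then $t^2\omega\le C\{p/n+\omega\log(e/\omega)\}$. So either $\omega\log(e/\omega)\le p/n$ or $\omega\le e^{1-t^2/(2C)}$. In both cases
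\[
\frac{|U|+\|X_U\|^2}n\le Cp/n+Ce^{-t^2/C},
\]
which is the light-tail bound.

The estimator multiplies all covariates by $\hat\Sigma^{-1/2}$ and divides the target pairs by a constant. The preceding bounds survive, because multiplying $X$ on the right by a contraction increases none of $\|x_i\|$, $\|X_U\|$ and $\|(XX^\top)^{\circ3}\|$. Given the target, the transformed source satisfies (C4) with $\nu=C(\sigma+h)$ once $n/p$ is large.

Slabs have VC dimension $O(p)$. So for large $n/p$, with probability tending to one, no unit $v$ has more than $3\alpha n/4$ rows with $|x_i^\top v|\le1/K$. Every set $I_0$ of at least $\alpha n$ rows then has $n^{-1}\sum_{I_0}|x_i^\top v|\ge\alpha/(4K)$. Also, the mean absolute error is at most $2\sigma$ with probability tending to one. Hence (C3) holds with $\kappa=\kappa(K,\alpha)$.

Theorem~\ref{t:robust} now gives (a), and Theorem~\ref{t:light} gives (b). If $\Sigma$ is known, use it in place of $\hat\Sigma$. Condition (C3) concerns only the untouched rows, so (a) holds whatever replaces the others. \qed

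\subsection*{Proofs of Corollary \ref{c:sub} and Theorem \ref{t:hard}}

For $\|\theta\|\le1$, let $P_\theta$ be the source with $\tilde x\sim N(0,I)$ and $\tilde y\mid\tilde x\sim N(\tilde x^\top\theta,1)$. It satisfies (C2) with $K=4$. Let $P_*$ be the law under which $\tilde y\sim N(0,2)$ is independent of $\tilde x\sim N(0,I)$. Then $\mathrm{KL}(P_\theta^m\|P_*^m)\le(m/2)\log2$.

Suppose that an algorithm succeeds with probability at least $1/2$ under $P_\theta^m$, and let $\pi_*$ be the probability of the same event under $P_*^m$. The data processing inequality gives
\[
\tfrac12\log(1/\pi_*)-\log2\le\tfrac m2\log2,\qquad\text{so}\qquad\pi_*\ge2^{-m-2}.
\]
Run the algorithm $2^{m+4}$ times on simulated samples from $P_*$, and keep the output with the smallest $L$. With probability at least $1-e^{-4}$, this attains the guarantee for $\theta$ without any source. Applying this to Theorem~\ref{t:loss}, with $m=o(p)$ and $\theta$ a minimizer of $L$ on the unit ball, proves Corollary~\ref{c:sub}.

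For Theorem~\ref{t:hard}, take a formula as in Gap-ETH. We may assume that every variable occurs and that every clause has three literals, with repetition allowed. Let $p$ be the least integer with $\sqrt\mu\,p\ge N$. Then $\sqrt\mu\,p\le2N$ and $p=O(N^2)$. Put $s=(3D_1)^{-1/2}$.

Each clause contributes four rows. A literal of variable $j$ gives $\pm s\sqrt N$ times the $j$th basis vector, with the sign of the literal, and has loss $\min(||t|-s|,s)$. The fourth row is the sum of these three and has loss $\min((-s-t)_+,s)$. We have $n\ge4N/3$, $\|x_i\|^2\le N$ and $\|X\|^2\le4D_1s^2N\le n$. Schur's inequality gives $\|(XX^\top)^{\circ3}\|\le N^2n\le\mu np^2$, so $X$ is $\mu$-regular.

A satisfying assignment, coded by entries $\pm N^{-1/2}$ and padded with zeros, is a unit vector $\theta$ with $L(\theta)=0$. Conversely, round any $\beta$ to its signs. In a violated clause the three literal rows have predictions $t_1,t_2,t_3\le0$, and
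\[
\sum_k\big||t_k|-s\big|+\Big(\sum_k|t_k|-s\Big)_+\ge2s .
\]
The four losses of that clause thus add up to at least $s$. In the unsatisfiable case it follows that $L\ge\gamma_1s/4$ everywhere.

Take $\eta_0=\gamma_1s/5$ and $c=c_1/4$. An algorithm as in the theorem, combined with the simulation above, would distinguish the two cases in time $2^{c_1N/2}\mathrm{poly}(N)$. This contradicts Gap-ETH. \qed

\end{document}
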